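\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theorembodyfont{\normalfont}
\newtheorem{remarks}[theorem]{Remarks}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Dm}{\Delta_N^{\max}}

\begin{document}
\title{A Short Proof of the Diagonal Approximation\\ for the Unitary Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For $N\ge2$ and all times $1\le t\le N$, the form factor of $U(N)$ is shown to
differ from its diagonal approximation by at most $6/(N-1)$. This contains the
convergence theorem of Degli Esposti and Knauf, without the conjecture they
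assumed. Unconditional convergence is due to Berkolaiko. The present estimate
of the diagonal sum uses only the invariance of Haar measure under row
permutations and the moments of a single matrix entry.
\end{abstract}

\tableofcontents

\section{Introduction}

The {\em form factor} measures the correlations between pairs of eigenvalues.
For the group $U(N)$ it is the function
\[
K_N(t):=\frac1N\av{|\tr(U^t)|^2}\qquad(t=1,2,\ldots),
\]
where $\av{\cdot}$ is the integral with respect to normalized Haar measure.
Throughout, $N\ge2$ and $[N]:=\{1,\ldots,N\}$.

Written out in matrix entries, $|\tr(U^t)|^2$ is a sum over pairs of closed
index sequences of length $t$. These play the part of the periodic orbits in
semiclassical theory, where Berry's {\em diagonal approximation} \cite{Berry}
pairs each orbit only with itself. Counting $t$ cyclic shifts for every
sequence, one is led to compare $K_N(t)$ with
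\begin{equation}\label{diag}
\frac tN\Dm(t),\qquad
\Dm(t):=\sum_{i\in[N]^t}\av{\prod_{k=1}^t|U_{i_ki_{k+1}}|^2}
\qquad(i_{t+1}:=i_1).
\end{equation}

This comparison was made by Degli Esposti and Knauf \cite{DK} in the regime
$t\le N$. Their main result, Theorem 7.1 of the arXiv version, says that the
difference tends to zero as $N\to\infty$, uniformly for
$t/N\in[\varepsilon,\frac{e}{C_2}(1-\varepsilon)]$. Here $\varepsilon>0$ is
arbitrary and $C_2$ is a constant from a count of derangements. They expand
(\ref{diag}) over the symmetric group $S_t$, and their theorem assumes a
conjectured bound on the terms of that expansion. Berkolaiko \cite{Be2} later
proved convergence of the diagonal approximation for $t/N\in[0,1]$ without
such an assumption.

The sum $\Dm(t)$ is the mean of $\tr(M^t)$ for the doubly stochastic matrix
$M_{ij}:=|U_{ij}|^2$. This matrix is familiar from quantum graphs, see Kottos
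and Smilansky \cite{KS} and Tanner \cite{Ta}, and its mean traces were studied
by \.Zyczkowski et al.\ \cite{ZKSS}. Berkolaiko \cite{Be1} established its
spectral gap by showing that
\begin{equation}\label{known}
\av{\tr\big((M^TM)^2\big)}=1+O(1/N).
\end{equation}
The shortest route to the theorem that we can assemble from the literature
passes through (\ref{known}), see Remark \ref{rem}.1.\footnote{We have seen
only the abstract and parts of the introduction of \cite{Be2}, so our
comparison of methods is with \cite{Be1}.} The proof of (\ref{known}) sorts a
fourfold sum by its index pattern and inserts three Haar integrals of degree
eight, obtained from the formulas of Mello \cite{Me}. One of them,
$\av{|U_{11}U_{12}U_{21}U_{22}|^2}$, couples two rows and two columns, and its
leading coefficient must be known exactly to produce the $1$ in (\ref{known}).

The point of this note is that no joint moment of different entries has to be
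computed. We subtract from $M$ the matrix with all entries $1/N$ and shuffle
the rows. This gains a factor $1/(N-1)$ by symmetry alone, after which a crude
bound suffices. The shuffling step rests on the classical variance formula for
a linear permutation statistic, see Wald and Wolfowitz \cite{WW} and Hoeffding
\cite{Ho}. A related idea appears in Bordenave, Qiu and Zhang \cite{BQZ}, who
bound the second eigenvalue of a randomly permuted sparse doubly stochastic
matrix in terms of its Hilbert--Schmidt norm. None of these results is assumed
below.

The argument is arranged as follows.

{\bf Sect.\ \ref{s2}} recalls, with their standard proofs, the value of
$K_N(t)$ and the moments of one entry of $U$.

{\bf Sect.\ \ref{s3}} contains two facts about deterministic matrices, a trace
inequality and the average over row permutations.

In {\bf Sect.\ \ref{s4}} they give $|\Dm(t)-1|\le6/(N-1)$ for all $t\ge4$
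(Prop.~\ref{prop}).

The main result follows in {\bf Sect.\ \ref{s5}}: the error of the diagonal
approximation is at most $6/(N-1)$ on the whole range $1\le t\le N$
(Thm.~\ref{thm}).

\section{Two Classical Integrals}\label{s2}

\begin{lemma}\label{lem:K}
$K_N(t)=\min(t,N)/N$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Let $a(h):=\det(h_j^{k-1})_{j,k\in[N]}$. By Weyl's integration formula
\cite{FH},
\[
\av{|\tr(U^t)|^2}=\frac1{N!}\int_{\mathbb T^N}
\big|(h_1^t+\ldots+h_N^t)\,a(h)\big|^2\,dh ,
\]
with $dh$ the uniform probability measure on the torus $|h_1|=\ldots=|h_N|=1$.
By the Leibniz formula, $(h_1^t+\ldots+h_N^t)\,a(h)$ is the sum of the $N$
determinants obtained from $a(h)$ by raising one of the exponents
$0,\ldots,N-1$ by $t$. If the raised exponent is still below $N$, two columns
agree and the determinant vanishes. The other $\min(t,N)$ determinants have
different sets of exponents. Together they consist of $\min(t,N)\,N!$ distinct
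monomials with coefficients $\pm1$, and monomials are orthonormal.
\end{proof}

\begin{lemma}\label{lem:mom}
For $i,j\in[N]$ and integers $m\ge1$,
\[
\av{|U_{ij}|^{2m}}=\frac{m!}{N(N+1)\cdots(N+m-1)}\le\frac{m!}{N^m}.
\]
\end{lemma}
\begin{proof}
A column of $U$ is uniform on the unit sphere of $\mathbb C^N$. So is $g/|g|$
for a standard complex Gaussian vector $g$, and $g/|g|$ is independent of
$|g|$. The moment is therefore $\mathbb E|g_i|^{2m}/\mathbb E|g|^{2m}$, where
$|g_i|^2$ and $|g|^2$ have Gamma distributions of shape $1$ and $N$.
\end{proof}

\section{Traces and Row Permutations}\label{s3}

All matrices in this section are real and of size $N\times N$, and
$\|B\|^2:=\sum_{i,j}B_{ij}^2$.

\begin{lemma}\label{lem:tr}
If $S$ has nonnegative entries and all its row and column sums are at most
one, then $|\tr(BSB)|\le\|B\|^2$ for every $B$.
\end{lemma}
\begin{proof}
$\displaystyle\quad
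\Big|\sum_{i,j,k}B_{ij}S_{jk}B_{ki}\Big|
\le\frac12\sum_{i,j,k}S_{jk}\big(B_{ij}^2+B_{ki}^2\big)\le\|B\|^2$.
\end{proof}

For a permutation $\pi$ of $[N]$ let $P_\pi$ be the matrix with
$(P_\pi y)_j=y_{\pi(j)}$. We write $\mathbb E_\pi$ for the mean over all $N!$
permutations.

\begin{lemma}\label{lem:perm}
If all row and column sums of $A$ vanish, then
\[
\mathbb E_\pi\|AP_\pi A\|^2=\frac{\|A\|^4}{N-1}.
\]
\end{lemma}
\begin{proof}
The entries of $AP_\pi A$ are the numbers $\sum_jx_jy_{\pi(j)}$, where $x$ is
a row and $y$ a column of $A$. Since $x$ and $y$ have sum zero,
$\sum_{j\ne l}x_jx_l=-|x|^2$ and $\sum_{j\ne l}y_jy_l=-|y|^2$. Hence
\[
\mathbb E_\pi\,y_{\pi(j)}^2=\frac{|y|^2}N,\qquad
\mathbb E_\pi\,y_{\pi(j)}y_{\pi(l)}=-\frac{|y|^2}{N(N-1)}\quad(j\ne l),
\]
and
\[
\mathbb E_\pi\Big(\sum_jx_jy_{\pi(j)}\Big)^2
=\frac{|x|^2|y|^2}{N}+\frac{|x|^2|y|^2}{N(N-1)}=\frac{|x|^2|y|^2}{N-1}.
\]
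Now sum over the rows $x$ and the columns $y$.
\end{proof}

\section{The Diagonal Sum as a Trace}\label{s4}

For $U\in U(N)$ put
\[
M_{ij}:=|U_{ij}|^2,\qquad J_{ij}:=\frac1N,\qquad A:=M-J .
\]
By unitarity $M$ is doubly stochastic: its entries are nonnegative and its row
and column sums equal one. The same then holds for its powers. The row and
column sums of $A$ vanish, so $AJ=JA=0$. Together with $J^2=J$ this gives
$AM=A^2$ and $M^t=J+A^t$ for $t\ge1$. Thus (\ref{diag}) becomes
\begin{equation}\label{trace}
\Dm(t)=\av{\tr(M^t)}=1+\av{\tr(A^t)}.
\end{equation}
Expanding the square also shows that $\|A\|^2=\|M\|^2-1\le\|M\|^2$.

\begin{proposition}\label{prop}
For all $N\ge2$ and $t\ge4$,
\[
|\Dm(t)-1|\le\frac6{N-1}.
\]
\end{proposition}
\begin{proof}
Since $A^t=A^2M^{t-4}A^2$, Lemma \ref{lem:tr} removes the dependence on $t$:
\begin{equation}\label{one}
|\tr(A^t)|\le\|A^2\|^2 .
\end{equation}
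The map $U\mapsto P_\pi U$ preserves Haar measure and replaces $A$ by
$P_\pi A$. It therefore replaces $\|A^2\|$ by
$\|P_\pi AP_\pi A\|=\|AP_\pi A\|$. Averaging over $\pi$ with Lemma
\ref{lem:perm}, we obtain
\begin{equation}\label{two}
\av{\|A^2\|^2}=\av{\mathbb E_\pi\|AP_\pi A\|^2}=\frac{\av{\|A\|^4}}{N-1}.
\end{equation}
Finally, by the Cauchy--Schwarz inequality,
\[
\|A\|^4\le\Big(\sum_{i,j}M_{ij}^2\Big)^2
\le\Big(\sum_{i,j}M_{ij}\Big)\Big(\sum_{i,j}M_{ij}^3\Big)
=N\sum_{i,j}|U_{ij}|^6 .
\]
So $\av{\|A\|^4}\le6$ by Lemma \ref{lem:mom}, and the claim follows from
(\ref{trace})--(\ref{two}).
\end{proof}

\begin{remarks}\label{rem}
\begin{enumerate}
\item
Cauchy--Schwarz gives
$\|A^2\|^2=\tr(A^TA\,AA^T)\le\|A^TA\|^2=\tr\big((M^TM)^2\big)-1$. So after
(\ref{one}) one could also reach a bound $O(1/N)$ by quoting (\ref{known}).
Identity (\ref{two}) is what replaces the integrals behind that formula.
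\item
Steps (\ref{one}) and (\ref{two}) hold for every random doubly stochastic
matrix whose law is invariant under row permutations.
\end{enumerate}
\end{remarks}

\section{The Uniform Estimate}\label{s5}

\begin{theorem}\label{thm}
For all $N\ge2$ and $1\le t\le N$,
\[
\Big|K_N(t)-\frac tN\Dm(t)\Big|\le\frac6{N-1}.
\]
In particular the difference tends to zero as $N\to\infty$, uniformly in
$t/N\in(0,1]$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:K} the left side equals $\frac tN|\Dm(t)-1|$. For $t\ge4$
apply Prop.~\ref{prop}. For $t=1$ we have $\Dm(1)=1$ by Lemma \ref{lem:mom}.
For $t=2,3$ write $A^t=AM^{t-2}A$. Then (\ref{trace}) and Lemmas \ref{lem:tr}
and \ref{lem:mom} give $|\Dm(t)-1|\le\av{\|M\|^2}\le2$, while $t/N\le3/N$.
\end{proof}

\begin{remarks}
\begin{enumerate}
\item
As $t\le N$ is a standing assumption in \cite{DK}, Thm.~\ref{thm} contains the
main theorem of that paper, whatever the value of $C_2$. Their conjecture is
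neither used nor decided here. Their conditional argument yields an
exponentially small error on their interval. That rate is not part of their
theorem, and we do not claim it.
\item
Convergence fails when $t/N$ tends to a limit greater than one. In that case
$K_N(t)=1$ for large $N$, whereas $\Dm(t)\to1$ by Prop.~\ref{prop}.
\end{enumerate}
\end{remarks}

This completes the proof of the main result. As a supplement, we check that
nothing changes if a sequence $i$ is weighted by its true number of distinct
cyclic shifts, which is its least cyclic period ${\rm per}(i)$. This version
of the diagonal sum is also defined in \cite{DK}:
\[
\Delta_N(t):=\sum_{i\in[N]^t}{\rm per}(i)\av{\prod_{k=1}^tM_{i_ki_{k+1}}}.
\]

\begin{corollary}
For all $N\ge2$ and $1\le t\le N$,
\[
\Big|K_N(t)-\frac1N\Delta_N(t)\Big|\le\frac{20}{N-1}.
\]
\end{corollary}
\begin{proof}
Put $Q_{ij}:=M_{ij}^2$. A sequence of period $d<t$ runs at least twice through
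a closed sequence of length $d$. Since $0\le M_{ij}\le1$ and $t\le N$, it
follows that
\[
0\le\frac tN\Dm(t)-\frac1N\Delta_N(t)\le\sum_{1\le d\le t/2}\av{\tr(Q^d)}.
\]
Lemma \ref{lem:mom} gives $\av{\tr Q}\le2/N$. For $d\ge2$, Lemma \ref{lem:tr}
with $B=Q$ and $S=Q^{d-2}$ gives $\av{\tr(Q^d)}\le\av{\|Q\|^2}\le24/N^2$. The
sum is thus at most $14/N$, and Thm.~\ref{thm} finishes the proof.
\end{proof}

\end{document}
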